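# Integer replicas determine the finite size corrections of the Sherrington–Kirkpatrick model

Claude

*Autonomous unpublished manuscript*

**Abstract.** A replica calculation starts from the mean weight $\Omega_n(Q)$ of $n$ replicas with overlap matrix $Q$, for integer $n$. For Gaussian disorder these numbers do not determine the law of the disorder. We prove that for the Sherrington–Kirkpatrick model of $N$ spins, at any fixed positive temperature, they nevertheless determine the quenched averages to all orders in $1/N$. Any random non-negative Boltzmann weights with exactly the same $\Omega_n(Q)$ for $n\le N^4$ have the same mean free energy, the same mean overlap distribution and, in relative terms, the same non-integer moments of the partition function, up to errors smaller than every power of $1/N$. No independence, analyticity or ansatz is assumed. The result extends to finite mixtures of $p$-spin interactions, with a larger power of $N$. It is false for the random energy model in its frozen phase and for the Edwards–Anderson model at low temperature. In the spin glass phase it is also false if one keeps only the moments of the partition function.

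## 1 Introduction

In the replica approach the disorder is averaged out in the first line of the calculation. What remains is a family of systems without disorder, one for each integer $n$, from which one hopes to recover the quenched averages. One may ask, before choosing any ansatz, whether these systems still contain the answer.

For the Sherrington–Kirkpatrick (SK) model [2], van Hemmen and Palmer [6] identified the passage from integer to real $n$ as the weak step. The moments $\mathbb E Z^n$ grow like $e^{cn^2}$, so that Carlson's theorem and the usual criteria for the moment problem do not apply (see also [7]). They do apply to bounded disorder, as was exploited for the discrete random energy model in [8]. Parisi's solution [3] is now a theorem [4, 5], but the proofs work with the Gaussian couplings throughout and leave this question open.

The question is sharper for finite size corrections [9, 10], where even a small ambiguity matters. Derrida and Mottishaw [1] obtained these corrections for the random energy model (REM) from contour integrals over complex replica numbers. They argued that the divergence of the replica series does no harm because the disorder can be truncated. They also asked what such an approach would reveal about the scope of the replica method in other models, the SK model first.

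Here we show that, for the SK model, the integer replica data and the positivity of the Boltzmann weights fix the quenched averages to all orders in $1/N$. Only $N^4$ replicas are needed, so the divergent tail of the moments plays no role. The reason is that each coupling is weak. In the REM the analogous data do not even fix the extensive free energy. In this sense the replica method is better posed for the SK model than for the REM.

The closest results known to us assume more structure. Universality theorems for the SK model [11] compare independent couplings by replacing them one at a time. Tsai's characterisation of the stochastic heat flow by its moments [12] includes an independence axiom. In our setting the competing system is not even assumed to have pair interactions. The proof uses two known devices: bounding a function by polynomials, which goes back to Chebyshev and Markov, and smoothing it first with a band-limited kernel. Both are used in the theory of bounded independence [14].

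Section 2 states the result and reduces it to a statement about weak couplings. Section 3 expresses complex replica numbers in terms of integer ones. Section 4 completes the proof with a contour integral of the type used in [1]. Section 5 gives the cases where integer replicas are not enough. The appendix treats the moments of $Z$ alone when the system is known to be Gaussian.

## 2 The information contained in integer replicas

### 2.1 The replica data

A *system* is any family of random weights $w(s)\ge0$, $s\in\{-1,1\}^N$. We write $Z=\sum_s w(s)$, $\mathbb E$ for the disorder average, and $\langle\cdot\rangle$ for the thermal average over independent replicas. The replica data are

$$\Psi(s^1,\dots,s^n)=\mathbb E\prod_{a=1}^n w(s^a),\qquad \Omega_n(Q)=\sum_{s^a\cdot s^b=NQ_{ab}}\Psi(s^1,\dots,s^n). \tag{1}$$

Our reference system is $w=e^H$, where

$$H(s)=\sum_{2\le |e|\le p}J_e\,s_e,\qquad s_e=\prod_{i\in e}s_i .$$

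Here $e$ runs over subsets of $\{1,\dots,N\}$, and the $J_e$ are independent centred Gaussians of variance $\beta_{|e|}^2N^{1-|e|}$. The SK model at inverse temperature $\beta=\beta_2$ is the case $p=2$, for which

$$\Psi(s^1,\dots,s^n)=\exp\Big[\frac{\beta^2}{4}\sum_{a,b}(NQ_{ab}^2-1)\Big]. \tag{2}$$

Thus $\log\Omega_n(Q)$ is the exact replica action at finite $N$. We put $n_*=N^4$ if $p=2$, and $n_*=N^{3p}$ if $p>2$.

### 2.2 The main result

Primes refer to a second, arbitrary, system.

**Theorem 1.** *Fix $p$, $\beta_2,\dots,\beta_p$, an integer $k\geq 1$ and $M,A>0$. There are $C$ and $N_0$ such that the following holds for $N\ge N_0$ and every system $w'$.*

*(a) Suppose that $\Omega'_n(Q)=\Omega_n(Q)$ for all $n\le n_*$ and all $Q$. Then $w'>0$ almost surely, and*

$$\Big|\mathbb E\big[Z'^{\,m}\langle f\rangle'\big]-\mathbb E\big[Z^m\langle f\rangle\big]\Big|\le CN^{-A}\;\mathbb E Z^{\operatorname{Re}m} \tag{3}$$

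*for every complex $m$ with $|m|\le M$ and every function $f$ of the overlaps of $k$ replicas with $|f|\le1$.*

*(b) Suppose that $\Psi'=\Psi$ for all $n\le n_*$. Then (3) holds for every function $f$ of $k$ configurations with $|f|\le1$. It remains true if $w$ and $w'$ are multiplied by the same deterministic positive function, for instance to include a magnetic field.*

Taking $m=0$ in (a) shows that the mean laws of the overlap matrix of $k$ replicas differ by $O(N^{-A})$ in total variation. Next, $\mathbb E Z^{\pm1}\le e^{CN}$, so by Jensen's inequality $\mathbb E Z^{\operatorname{Re}m}$ is bounded on the circle $|m|=1/N$. Cauchy's formula on this circle gives

$$\mathbb E(\log Z')^j=\mathbb E(\log Z)^j+O(N^{-A})\qquad\text{for all fixed } j \text{ and } A. \tag{4}$$

So $w'$ has the Parisi free energy. It also has the finite size corrections of the Gaussian model for the mean and for every cumulant of $\log Z$, whatever powers or logarithms of $N$ these involve.

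### 2.3 A general statement on weak couplings

Let $\Sigma$ and $\mathcal E$ be finite sets. Let $a>0$ be a function on $\Sigma$, and let $\chi_e:\Sigma\to[-1,1]$ for $e\in\mathcal E$. For $t\in\mathbb R^{\mathcal E}$ put

$$H_t=\sum_e t_e\chi_e,\qquad Z(t)=\sum_s a(s)e^{H_t(s)},$$

and let $\langle\cdot\rangle_t$ be the thermal average. Let $\gamma=\bigotimes_e\gamma_e$, where $\gamma_e$ is centred Gaussian with variance $v_e\ge0$.

**Theorem 2.** *Let $K_e\ge K$ be even integers such that*

$$K_ev_e\le10^{-4},\qquad \sum_eK_e^{-2}\le B. \tag{5}$$

*Let $\gamma'$ be any probability measure on $\mathbb R^{\mathcal E}$ such that*

$$\int e^{j\cdot t}\,d\gamma'=\int e^{j\cdot t}\,d\gamma\qquad\text{for all } j\in\mathbb Z^{\mathcal E}\text{ with } |j_e|\le K_e. \tag{6}$$

*If $K\ge K_0$, $|m|\le M$, and $f$ is a function of $k$ configurations with $|f|\le1$, then*

$$\Big|\int Z(t)^m\langle f\rangle_t\,d(\gamma'-\gamma)\Big|\le CK^{-A}\int Z(t)^{\operatorname{Re}m}\,d\gamma .$$

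*The constants $C$ and $K_0$ depend only on $A,B,M,k$.*

### 2.4 From overlap matrices to couplings

We deduce Theorem 1 from Theorem 2, taking $N$ large throughout. We repeatedly use the fact that a random variable whose first two moments equal $1$ is almost surely $1$.

*A product of weights equal to one.* There is a list $\mathcal A$ of $q$ configurations, containing $\mathbf 1=(1,\dots,1)$, such that $\sum_{u\in\mathcal A}u_e=0$ whenever $2\le|e|\le p$. To construct it, choose $N\le2^l<2N$ and distinct points $x_1,\dots,x_N$ of the field $\mathbb F_{2^l}$, and set $u_i=(-1)^{\operatorname{tr}g(x_i)}$. Let $g$ run over the polynomials of degree less than $p$. Their values at $p$ distinct points are independent and uniform, and $q<(2N)^p$. For $p=2$ the polynomials $g(x)=bx$ suffice, and $q<2N$. With $us$ the sitewise product, we obtain

$$\prod_{u\in\mathcal A}w(us)=1\qquad\text{for every } s. \tag{7}$$

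*From $\Omega$ to $\Psi$.* In case (a), compose $w'$ with an independent uniform isometry of the cube. This changes neither $\Omega'_n$ nor the left side of (3), and it makes $\Psi'$ invariant under isometries, as $\Psi$ is.

Call $\mathbf 1$ and its $N$ neighbours the *frame*. A configuration is determined by its overlaps with the frame, and any list with the overlap matrix of the frame is an isometric image of it. So if a list contains the frame, the lists with the same overlap matrix form a single orbit. Hence $\Psi'=\Psi$ on lists of length at most $n_*$ that contain the frame.

Let $T$ be the list of all $us$, with $u\in\mathcal A$ and $s$ in the frame. It contains the frame and has length $(N+1)q\le n_*/2$. By (7), the product of $w'$ over $T$ has first two moments $1$, so it equals $1$. Appending $T$ to a list therefore changes neither $\Psi$ nor $\Psi'$. It follows that $\Psi'=\Psi$ for all $n\le n_*/2$. This is all that we use below, in both cases (a) and (b).

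*From $\Psi$ to couplings.* Comparing two moments shows that (7) holds for $w'$. So $w'>0$, and $1/w'(s)$ is a product of $q-1$ weights. Put $H'=\log w'$. For an integer-valued function $c$ write $c\cdot H=\sum_sc(s)H(s)$. We have shown that

$$\mathbb E\,e^{c\cdot H'}=\mathbb E\,e^{c\cdot H}\qquad\text{if }\|c\|_1\le n_*/2q. \tag{8}$$

In particular, if $c\cdot H=0$ identically and $\|c\|_1\le n_*/4q$, then $c\cdot H'=0$ almost surely.

For a set $b$ of sites, let $D_b$ be the sum of $s_bH(s)$ over the $2^{|b|}$ configurations equal to $1$ outside $b$. Then $D_b=2^{|b|}\sum_{e\supseteq b}J_e$, and inclusion–exclusion gives

$$t_e:=2^pJ_e=\sum_{b\supseteq e,\ |b|\le p}(-1)^{|b|-|e|}\,2^{p-|b|}D_b=c_e\cdot H .$$

Here $c_e$ is integer-valued and $\|c_e\|_1\le CN^{p-|e|}$. Define $t'_e=c_e\cdot H'$.

The identity $2^pH(s)=\sum_es_e\,(c_e\cdot H)$ is an integer relation of norm at most $CN^p\le n_*/4q$, so it also holds for $H'$. Thus $H'=\sum_et'_e\chi_e$ with $\chi_e=2^{-p}s_e$.

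Finally let $K_e$ be the largest even integer not exceeding $\eta N^{|e|/2}$, where $\eta>0$ is a small constant. Since $v_e=4^p\beta_{|e|}^2N^{1-|e|}$, condition (5) holds with $B$ independent of $N$, and we can take $K=\eta N/2$. Moreover

$$\sum_eK_e\|c_e\|_1\le C\eta N^{3p/2}\le n_*/2q .$$

So (8) gives (6) for the law $\gamma'$ of $t'$, and Theorem 2 gives (3). ∎

## 3 Complex replica numbers in terms of integer ones

### 3.1 A single coupling

A *replica polynomial of degree $K$* is a complex linear combination of the functions $e^{jt}$, with $j$ an integer and $|j|\le K$. Any polynomial of degree at most $K$ in $\sinh t$ is one.

**Lemma 1.** *Let $K\ge2$ be even and $D(t)=(16\sinh t)^K$. For each complex $z$ with $|z|\le K$ there is a replica polynomial $P_z$ of degree $K$ such that*

$$|e^{zt}-P_z(t)|\le D(t)\qquad\text{for all real } t.$$

*Also $|e^{zt}|\le D(t)$ for $|t|\ge1$. If $t$ is centred Gaussian with variance $v\le10^{-4}/K$, then $\mathbb E D(t)\le3^{-K}$.*

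*Proof.* Put $u=\sinh t$, so that $e^{zt}=g(u)=\exp(z\operatorname{arcsinh}u)$. On the complex disc $|u|\le1/2$ we have $|\operatorname{arcsinh}u|\le\pi/6<\log2$. The Taylor coefficients of $g$ therefore satisfy $|g_j|\le2^{K+j}$. Take $P_z=\sum_{j<K}g_ju^j$.

For real $|u|\le1/4$ the error is at most $2(4|u|)^K$. For real $|u|\ge1/4$,

$$|e^{zt}|\le(1+2|u|)^K\le(6|u|)^K,\qquad |P_z|\le2^K\sum_{j<K}2^{-j}(4|u|)^j\le2(8|u|)^K .$$

This proves the first two claims. For the last, use $|\sinh t|\le|t|e^{|t|}$ and the Cauchy–Schwarz inequality:

$$\mathbb E D\le16^K(2Kv)^{K/2}\sqrt2\,e^{K^2v}\le\sqrt2\;4^{-K}\le3^{-K}.\qquad ∎$$

### 3.2 A blurred copy of the couplings

Since $Z(t)^m$ is not a product over the couplings, Lemma 1 cannot be applied to it directly. We will expand it around a blurred copy $y$ of $t$, whose conditional density given $t$ is a product.

Let $\lambda$ be the uniform probability on $[-\pi,\pi]$. Let $\kappa_e$ be the Jackson kernel

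$$\kappa_e(x)\propto\Big(\frac{\sin(jx/2)}{\sin(x/2)}\Big)^4,\qquad j=\lfloor K_e/4\rfloor+1,\qquad\int\kappa_e\,d\lambda=1 .$$

It is an even non-negative trigonometric polynomial of degree at most $K_e/2$. Its Fourier coefficients have modulus at most $1$, and $\int x^2\kappa_e\,d\lambda\le CK_e^{-2}$.

Let $\gamma_e^\circ$ be the restriction of $\gamma_e$ to $[-1,1]$, without normalisation. Its mass is at least $1/2$. Put $\gamma^\circ=\bigotimes_e\gamma^\circ_e$. We use two measures on pairs $(t,y)$:

$$\Pi'=\gamma'(dt)\prod_e\kappa_e(t_e-y_e)\,\lambda(dy_e),\qquad \Pi=\bigotimes_e\Pi_e,\quad \Pi_e=\gamma_e^\circ(dt_e)\,\kappa_e(t_e-y_e)\,\lambda(dy_e).$$

By periodicity their marginals in $t$ are $\gamma'$ and $\gamma^\circ$.

Given $t_e\in[-1,1]$, the difference $t_e-y_e$ is congruent modulo $2\pi$ to a variable $x$ of law $\kappa_e\,d\lambda$. It equals $x$ unless $|x|>2$, which has probability $O(K_e^{-2})$, and it is always bounded by $\pi+1$. Its mean and its second moment are thus $O(K_e^{-2})$. Write

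$$\delta(s)=H_t(s)-H_y(s).$$

The $y_e$ are independent given $t$, so (5) gives

$$\mathbb E\big[e^{b\delta(s)}\,\big|\,t\big]\le e^{C_bB}\qquad\text{for all } s\text{ and } t\in[-1,1]^{\mathcal E}, \tag{9}$$

where $C_b$ is bounded for real $b$ in bounded sets.

### 3.3 All the couplings at once

Fix $L\ge1$ and define

$$\mathcal B=\{z\in\mathbb C^{\mathcal E}:\ |z_e|\le K/2,\ |\operatorname{Re}z_e|\le L\},\qquad \epsilon_e=(K_e+1)e^{\pi L}3^{-K_e}.$$

By (5), $\sum_e\epsilon_e\le C2^{-K}$ with $C=C(L,B)$. Let $\lambda^{\rm d}$ be the law of $(y,y)$ when $y$ has law $\lambda$, and put

$$\Pi^+=\bigotimes_e\big(\Pi_e+4\epsilon_e\lambda^{\rm d}\big).$$

The next lemma controls the unknown measure $\Pi'$ by two product measures. The exponents $z$ in it may depend on the whole of $y$.

**Lemma 2.** *Let $F(t,y)=\int e^{z\cdot(t-y)}\nu_y(dz)$, where $\nu_y$ is a complex measure on $\mathcal B$ depending measurably on $y$. Suppose that $\int e^{\operatorname{Re}z\cdot(t-y)}|\nu_y|(dz)\le G(t,y)$ for a continuous function $G$. Then*

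$$\Big|\int F\,d\Pi'-\int F\,d\Pi\Big|\le\int G\,d(\Pi^+-\Pi).$$

*Proof.* Fix $y$ and $z\in\mathcal B$. Put

$$\phi_e(t_e)=\kappa_e(t_e-y_e)\,e^{z_e(t_e-y_e)},\qquad a_e=\int|\phi_e|\,d\gamma^\circ_e .$$

It suffices to prove

$$\Big|\int\prod_e\phi_e\,d\gamma'-\prod_e\int\phi_e\,d\gamma_e^\circ\Big|\le\prod_e(a_e+4\epsilon_e)-\prod_ea_e \tag{10}$$

and to integrate over $z$ and $y$. The case of real $z$ in (10) provides the integrability needed for Fubini's theorem.

Both $\phi_e$ and $|\phi_e|$ are sums of at most $K_e+1$ exponentials $e^{\zeta t_e}$, with $|\zeta|\le K_e$ and coefficients of modulus at most $e^{\pi L}$. Put

$$\Delta_e=(K_e+1)e^{\pi L}(16\sinh t_e)^{K_e}.$$

Lemma 1 gives replica polynomials $P_e$ and $S_e$ of degree $K_e$ with

$$|\phi_e-P_e|\le\Delta_e,\qquad|\phi_e|\le S_e\le|\phi_e|+2\Delta_e .$$

For $S_e$, take the real part of the approximation of $|\phi_e|$ and add $\Delta_e$. Lemma 1 also gives $\int\Delta_e\,d\gamma_e\le\epsilon_e$, and $|\phi_e|\le\Delta_e$ outside $[-1,1]$. Hence

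$$\int S_e\,d\gamma_e\le a_e+3\epsilon_e,\qquad\Big|\int P_e\,d\gamma_e-\int\phi_e\,d\gamma^\circ_e\Big|\le2\epsilon_e. \tag{11}$$

The expression $\prod(x_e+d_e)-\prod x_e$ is increasing in all its non-negative arguments. So for every $t$,

$$\Big|\prod\phi_e-\prod P_e\Big|\le\prod(|\phi_e|+\Delta_e)-\prod|\phi_e|\le\prod(S_e+\Delta_e)-\prod S_e .$$

The right side and $\prod P_e$ are replica polynomials of degree $K_e$ in each $t_e$. By (6) their integrals under $\gamma'$ can be computed under the product measure $\gamma$. With (11) this gives

$$\Big|\int\prod\phi_e\,d\gamma'-\prod\int P_e\,d\gamma_e\Big|\le\prod(a_e+4\epsilon_e)-\prod(a_e+3\epsilon_e).$$

By (11) again, $\prod\int P_e\,d\gamma_e$ differs from $\prod\int\phi_e\,d\gamma_e^\circ$ by at most $\prod(a_e+2\epsilon_e)-\prod a_e$. Adding the two bounds proves (10). ∎

## 4 The non-integer moments of the partition function

### 4.1 Bounds on positive averages

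For real $b$ and $x$ put

$$V_b=\langle e^{b\delta}\rangle_y=\frac{Z(y+b(t-y))}{Z(y)},\qquad V=V_1=\frac{Z(t)}{Z(y)},\qquad\mathcal Z_x=\int Z(t)^x\,d\gamma .$$

**Lemma 3.** *Let $G=Z(y)^xV^jV_b$, where $j\ge0$ is an integer, $|x|\le L$ and $j+|b|\le L\le K/2$. Then, with $C=C(L,B)$,*

$$\int G\,d\Pi+\int G\,d\Pi'\le C\mathcal Z_x,\qquad\int G\,d(\Pi^+-\Pi)\le C2^{-K}\mathcal Z_x .$$

*Proof.* With $R_c=\langle e^{-c\delta}\rangle_t$ we have $G=Z(t)^xR_1^{x-j-1}R_{1-b}$. Jensen's inequality gives $R_c^h\le\langle e^{-hc\delta}\rangle_t$ for real $h\notin(0,1)$, while $R_c^h\le1+R_c$ for $h\in(0,1)$. By (9), each of these powers has bounded conditional expectation given $t\in[-1,1]^{\mathcal E}$. The Cauchy–Schwarz inequality then gives $\int G\,d\Pi\le C\mathcal Z_x$.

The function $\log Z$ is $1$-Lipschitz in each coordinate. So moving one pair $(t_e,y_e)$ within $[-\pi,\pi]^2$ changes $G$ by a bounded factor. Since $\Pi_e$ has mass at least $1/2$, adding $4\epsilon_e\lambda^{\rm d}$ to it multiplies the integral of $G$ by at most $1+C\epsilon_e$, whatever the other coordinates are. Therefore

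$$\int G\,d\Pi^+\le\prod_e(1+C\epsilon_e)\int G\,d\Pi\le(1+C2^{-K})\int G\,d\Pi .$$

Finally, expanding the thermal averages writes $G$ as a positive mixture of the functions $e^{z\cdot(t-y)}$, with $z$ real and $|z_e|\le j+|b|$. Lemma 2 with $F=G$ gives $\int G\,d\Pi'\le\int G\,d\Pi^+$. ∎

### 4.2 Replacing the Gibbs measure by finitely many blocks

We now prove Theorem 2. By adding replicas on which $f$ does not depend, we may assume $k\ge M+1$. Put

$$\alpha=k-m,\qquad x=\operatorname{Re}m,\qquad\ell=\lceil4A\rceil,\qquad L=10(k+M+\ell),\qquad r=\lfloor\sqrt K\rfloor .$$

Then $\operatorname{Re}\alpha\ge1$. We take $K$ large enough that $L\le r\le K/4$. Constants below depend only on $A,B,M,k$. For every $y$,

$$Z(t)^m\langle f\rangle_t=Z(y)^m\,W\,V^{-\alpha},\qquad W=\big\langle f\,e^{\delta(s^1)+\dots+\delta(s^k)}\big\rangle_y, \tag{12}$$

and $|W|\le V^k$. Only the factor $V^{-\alpha}$ prevents us from using Lemma 2.

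Draw $r$ further replicas $\tau^1,\dots,\tau^r$ from $\langle\cdot\rangle_y$ and put $U=r^{-1}\sum_ae^{\delta(\tau^a)}$. This is an average of independent variables of mean $V$. Taylor's formula gives

$$V^{-\alpha}=\sum_{j<\ell}\binom{-\alpha}{j}(V-U)^jU^{-\alpha-j}+\rho,\qquad|\rho|\le C|V-U|^\ell\,(U^{-h}+V^{-h}),$$

where $h=\operatorname{Re}\alpha+\ell$.

The Marcinkiewicz–Zygmund inequality gives $\langle|V-U|^{2\ell}\rangle_y\le Cr^{-\ell}V_{2\ell}$. By Jensen's inequality, $\langle U^{-2h}\rangle_y$ and $V^{-2h}$ are at most $V_{-2h}$. Hence, by the Cauchy–Schwarz inequality,

$$\langle|\rho|\rangle_y\le Cr^{-\ell/2}(V_{2\ell}+V_{-2h}).$$

Insert the expansion in (12) and average over the $\tau^a$. By Lemma 3, the remainder contributes at most

$$Cr^{-\ell/2}\mathcal Z_x \tag{13}$$

under each of $\Pi$ and $\Pi'$. The rest is a linear combination, with bounded coefficients, of the functions

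$$F_j=Z(y)^m\,W\,V^j\,\big\langle U^{-\alpha-j}\big\rangle_y,\qquad0\le j<\ell .$$

### 4.3 The contour integral over the block sizes

Put $\omega=\alpha+j$. For positive $X_1,\dots,X_r$, the Mellin–Barnes form of the multinomial theorem reads

$$(X_1+\dots+X_r)^{-\omega}=\frac1{\Gamma(\omega)}\int_{\mathbb R^{r-1}}\prod_{a=1}^r\Gamma(-\mu_a)X_a^{\mu_a}\;\frac{d\theta_1\cdots d\theta_{r-1}}{(2\pi)^{r-1}}, \tag{14}$$

where $\mu_a=-\omega/r+i\theta_a$ and $\theta_1+\dots+\theta_r=0$. We use it with $X_a=e^{\delta(\tau^a)}/r$. As in [1], $\mu_a$ is a complex number of replicas placed in the configuration $\tau^a$.

We have $1/r\le-\operatorname{Re}\mu_a\le1$ and $|\operatorname{Im}\mu_a-\theta_a|\le1$. Therefore

$$|\Gamma(-\mu_a)|=|\Gamma(1-\mu_a)|/|\mu_a|\le Cr\,e^{-|\theta_a|}.$$

So (14) writes $U^{-\omega}$ as an integral of $\exp\sum_a\mu_a\delta(\tau^a)$ against a complex measure of total variation at most $(Cr)^r$. The part where $\sum_a|\theta_a|>K/4$ has total variation at most $(Cr)^re^{-K/8}$. Split $F_j=F_j^{\rm in}+F_j^{\rm out}$ accordingly, with $F_j^{\rm out}$ coming from this part.

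Put $b=\operatorname{Re}\omega$. By Jensen's inequality,

$$\Big\langle\Big|\exp\sum_a\mu_a\delta(\tau^a)\Big|\Big\rangle_y=(V_{-b/r})^r\le V_{-b}.$$

With $G=Z(y)^xV^{k+j}V_{-b}$, it follows that $|F_j^{\rm out}|\le(Cr)^re^{-K/8}G$.

The function $F_j^{\rm in}$ is a mixture of exponentials $e^{z\cdot(t-y)}$ with

$$z_e=\sum_{a=1}^{k+j}\chi_e(s^a)+\sum_{a=1}^r\mu_a\chi_e(\tau^a).$$

These satisfy $|\operatorname{Re}z_e|\le L$ and $|z_e|\le L+K/4\le K/2$, so $z\in\mathcal B$. Lemma 2 thus applies to $F_j^{\rm in}$ with the majorant $(Cr)^rG$. By Lemma 3,

$$\Big|\int F_j\,d(\Pi'-\Pi)\Big|\le(Cr)^r\big(2^{-K}+e^{-K/8}\big)\mathcal Z_x .$$

Since $(Cr)^r=e^{o(K)}$, this is negligible beside (13), and $r^{-\ell/2}\le CK^{-A}$. The left side of (12) does not depend on $y$, so we have proved

$$\Big|\int Z(t)^m\langle f\rangle_t\,d(\gamma'-\gamma^\circ)\Big|\le CK^{-A}\mathcal Z_x. \tag{15}$$

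The measure $\gamma$ itself satisfies (6), so (15) also holds with $\gamma$ in place of $\gamma'$. Subtracting proves Theorem 2. ∎

### 4.4 Remarks on the proof

*Remark 1.* Under $\gamma^\circ$ the partition function is bounded, so the series of integer moments for its Laplace transform converges. Inequality (15) says that every system with the right replica data agrees with this truncated system to all orders. This is a rigorous counterpart, for the SK model, of the truncation argument proposed for the REM in [1].

*Remark 2.* In the SK model $\sum_eK_e^{-2}$ stays of order one, so the blurring changes the energies by amounts of order one. Such changes reweight the low-lying states. This is why the blurring has to be undone, and why the finite size corrections need Section 4.

*Remark 3.* The error in (3) cannot be removed. The lattice couplings introduced below reproduce (2) for all $n$, but they give $Z$ a discrete law.

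## 5 When integer replicas are not enough

### 5.1 Strong disorder variables

Let $\gamma_{v,\theta}$ be the probability on the lattice $v(\mathbb Z+\theta)$ with weights proportional to $e^{-t^2/2v}$. Completing the square gives

$$\int e^{jt}\,d\gamma_{v,\theta}=e^{j^2v/2}\qquad\text{for all } j\in\mathbb Z .$$

These are the classical discrete solutions of the lognormal moment problem [13]. Suppose that independent Gaussians of variance $v$ enter $\log w$ with integer coefficients. Replacing them by independent variables of law $\gamma_{v,\theta}$ then leaves $\Psi$ unchanged for every $n$. We call the new system the *$\theta$-twin*. (For the effect of discrete energies on replica symmetry breaking, see [15].)

In the REM the $2^N$ variables $\log w(s)$ are independent with variance $v=N\beta^2/2$.

**Proposition 1.** *In the frozen phase $\beta>2\sqrt{\log2}$, all the weights of the $0$-twin of the REM equal $1$ with probability tending to one.*

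*Proof.* For large $N$, the probability that some weight differs from $1$ is at most $3\cdot2^Ne^{-N\beta^2/4}$. ∎

So the continuation to complex block sizes used in [1], although correct, uses information on the REM that integer replicas and positivity do not supply.

Consider next the Edwards–Anderson model in a box of $\mathbb Z^d$, $d\ge2$, with plus boundary conditions. Here $w=\exp\sum t_{xy}s_xs_y$, the sum is over nearest-neighbour bonds, and $v=\beta^2$.

**Proposition 2.** *If $\beta$ is large enough, depending only on $d$, the following holds for every box and every site $x$ in it. The $0$-twin is paramagnetic, with $\mathbb E|\langle s_x\rangle|\le2^{-\operatorname{dist}(x,\text{boundary})}$. The $\tfrac14$-twin is ferromagnetic, with $\mathbb E\langle s_x\rangle\ge1/2$.*

*Proof.* For $\theta=0$ and large $v$, a bond is non-zero with probability at most $1/(4d)$. Unless a path of non-zero bonds joins $x$ to the boundary, flipping the cluster of $x$ shows that $\langle s_x\rangle=0$. Counting paths gives the bound.

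For $\theta=1/4$, completing the square gives

$$\mathbb E e^{-t/4}=e^{v/32}\,\frac{\sum_je^{-v(j+1/2)^2/2}}{\sum_je^{-v(j+1/4)^2/2}}\le Ce^{-v/16}.$$

By flipping the spins inside it, a Peierls contour $\mathcal C$ has thermal probability at most $\min(1,e^{-2\sum_{\mathcal C}t})\le e^{-\sum_{\mathcal C}t/4}$. The mean of this bound is at most $(Ce^{-v/16})^{|\mathcal C|}$. At most $C_d^{\,n}$ contours of size $n$ surround $x$, so for large $v$ the mean probability that $s_x=-1$ is below $1/4$. ∎

At low temperature, then, the Gaussian Edwards–Anderson model shares its entire integer replica theory with a paramagnet and with a ferromagnet.

### 5.2 Why the overlap matrix is needed

One cannot replace $\Omega_n(Q)$ in Theorem 1 by its sum over $Q$, which is $\mathbb EZ^n$.

**Proposition 3.** *In the SK model, suppose that $\Delta=\log\mathbb EZ-\mathbb E\log Z\ge\log9$. Then there is a random variable $Z'\ge0$ with $\mathbb EZ'^{\,n}=\mathbb EZ^n$ for all integers $n\ge1$ and $\mathbb P(Z'=0)\ge1-e^{-\Delta}$.*

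For $\beta>1$ the gap $\Delta$ is of order $N$ [16].

*Proof.* We use a theorem of Chen [17]: if $F$ is a convex Lipschitz function of a Gaussian vector, then $\psi(x)=x^{-1}\log\mathbb Ee^{xF}$, with $\psi(0)=\mathbb EF$, is convex. Take $F=\log Z$ and $l_n=\log\mathbb EZ^n=n\psi(n)$. For $n\ge1$,

$$l_{n+1}-2l_n+l_{n-1}\ge\psi(n+1)-\psi(n-1)\ge2\Delta .$$

Replace $l_0=0$ by $-\Delta$. All second differences remain at least $\Delta$, so

$$e^{l_{i+j}}\le3^{-(i-j)^2}e^{(l_{2i}+l_{2j})/2}.$$

After normalising its diagonal, the Hankel matrix $(e^{l_{i+j}})$ is diagonally dominant, hence positive. The matrix $(e^{l_{i+j+1}})$ is unchanged, hence also positive. By Stieltjes' theorem, the $e^{l_n}$ are the moments of a measure on $[0,\infty)$ of mass $e^{-\Delta}$. Put the missing mass at $0$. ∎

## 6 Conclusion

For the SK model and for finite $p$-spin mixtures at fixed temperature, the exact action of polynomially many replicas fixes the free energy, the non-integer moments and the overlaps to all orders in $1/N$. Any continuation in the replica number that is realised by random non-negative weights with this action is therefore correct to that accuracy. For the REM and the Edwards–Anderson model at low temperature, positivity is not enough and the continuation needs further input.

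We have not derived Parisi's ansatz as a saddle point, nor justified taking $N\to\infty$ at fixed $n$, since the number of replicas in Theorem 1 grows with $N$. We have not tried to optimise the exponent $4$. It would be interesting to know how many replicas are really needed in the spin glass phase, and whether the error in (3) is exponentially small.

## Appendix. The moments of $Z$ when the system is known to be Gaussian

Proposition 3 concerns arbitrary positive random variables. Among Gaussian systems, the moments of $Z$ at a single temperature determine the whole model.

A *Gaussian model* is a finite non-empty Gaussian vector $(X_i)$ with $\operatorname{Var}(X_i-X_j)>0$ for $i\ne j$, and $Z=\sum_ie^{X_i}$. The condition can always be met by merging terms. Two models are *distinct* if no relabelling makes their laws equal.

**Proposition 4.** *The sequences $(\mathbb EZ^n)_{n\ge1}$ of distinct Gaussian models are linearly independent. In particular they determine the mean and the covariance up to relabelling.*

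*Proof.* Suppose that $\sum_\alpha c_\alpha\mathbb EZ_\alpha^n=0$ for all $n\geq1$, with finitely many distinct models and all $c_\alpha\ne0$. We use induction on the largest number of terms in a model.

Let $v$ be the largest variance that occurs. Call a pair $(\alpha,i)$ *leading* if $X_i$ has variance $v$ in model $\alpha$. In each model put $b_i=\mathbb EX_i$ and $d_{ij}=v-\operatorname{Cov}(X_i,X_j)$. Then $d_{ij}>0$ unless $i=j$ is leading.

In the multinomial expansion of $\mathbb EZ^n$, the occupation numbers $(n_i)$ carry the factor

$$\exp\Big(\tfrac12vn^2+\sum_i n_ib_i-\tfrac12\sum_{i,j} d_{ij}n_in_j\Big).$$

The terms in which no leading index holds at least $n-k_0$ replicas sum to at most $e^{vn^2/2+(C-ck_0)n}$, with $c>0$ and $C$ independent of $k_0$. By a Gaussian shift, the terms with exactly $n-k$ replicas at a leading index $i$ sum to

$$\binom nk e^{vn^2/2+b_in}\,\mathbb E\,Y_i(n)^k,\qquad Y_i(u)=\sum_{j\ne i}e^{X_j-X_i-ud_{ij}} .$$

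Define $\Phi_k(u)=\sum_{\text{leading}}c_\alpha e^{b_iu}\,\mathbb EY_i(u)^k$, a finite sum of real exponentials in $u$. For every $k_0$ we obtain

$$\sum_{k\le k_0}\binom nk\Phi_k(n)=O\big(e^{(C-ck_0)n}\big).$$

So every term $\binom nke^{\zeta n}$ with $\zeta>C-ck_0$ has coefficient zero. Letting $k_0\to\infty$ shows that $\Phi_k\equiv0$ for all $k\ge0$.

Call two leading pairs *similar* if a relabelling that matches their marked indices makes the two models equal up to an additive constant. Similar pairs give the same model $Y(u)$. Conversely, if one relabelling identifies their models $Y(u)$ at two values of $u$, it matches the $d_{ij}$ and the joint law of the $X_j-X_i$, so the pairs are similar. Hence, for all but finitely many $u$, dissimilar pairs give distinct models $Y(u)$, each with one term fewer than the original.

The induction hypothesis, applied to the relations $\Phi_k(u)=0$ for $k\ge1$, gives $\sum c_\alpha e^{b_iu}=0$ over each similarity class with $Y\ne0$. For the single class with $Y=0$, if present, the same follows from $\Phi_0=0$; this also covers the start of the induction. Within a class, pairs with equal $b_i$ come from the same model. The coefficient of $e^{b_iu}$ is therefore a positive multiple of one $c_\alpha$, a contradiction. ∎
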